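# OPTIMAL ALLOCATION PROBLEM WITH CUBIC UTILITY FUNCTIONS: LOGARITHMIC INAPPROXIMABILITY UNDER EXPONENTIAL HARDNESS OF DECODING

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal allocation problem when utility functions are monotone and are given explicitly as polynomials of low degree, with coefficients of either sign. For quadratic functions, LP rounding achieves the ratio $1/2$. Our main result is that no higher degree admits a constant ratio, assuming that unique decoding of binary linear codes requires exponential time. This assumption follows from the exponential hardness of learning parity with noise from linearly many samples. Under it, for every fixed number $m$ of bidders, no polynomial-time algorithm achieves the ratio $C_0/\log m$ for monotone cubic functions, where $C_0$ is an absolute constant. We complement this with an unconditional $\Omega(1/\log^2 m)$-approximation algorithm for the cubic case.

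**Keywords:** Combinatorial optimization, allocation problem, combinatorial auction, $k$-wise dependent utility, inapproximability, linear code

## 1. Introduction

Let $V$ be a set of $n$ items, to be sold to $m$ bidders. Bidder $i$ has a utility function $f_i:2^V\to\mathbb R_+$ with $f_i(\emptyset)=0$. We assume throughout that $f_i$ is *monotone*, that is, $f_i(X)\le f_i(Y)$ for $X\subseteq Y$. The *optimal allocation problem* asks for a partition $(S_1,\dots,S_m)$ of $V$ maximizing $\sum_i f_i(S_i)$.

A utility function is *of order $d$* if
$$f(X)=\sum_{T\subseteq X,\ 1\le|T|\le d}a(T).$$
The rational coefficients $a(T)$ form the input. This bidding language is due to Conitzer et al. [8] and Chevaleyre et al. [7]. Positive coefficients express complements, and negative ones express substitutes. We call functions of order 2 *quadratic* and functions of order 3 *cubic*.

Shioura and Suzuki [16] studied quadratic functions as a language that is succinct, covers both kinds of interaction, and still allows good algorithms. This raises the question of how far the order can be increased before constant approximation ratios are lost. We show that, under a standard assumption on decoding, it cannot be increased at all.

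### 1.1. Previous results

For supermodular quadratic functions, a $1/2$-approximation is given in [16], based on the rounding of Kleinberg and Tardos [15]. Abraham et al. [1] obtain the ratio $1/d$ for order $d$ when all coefficients are nonnegative. For submodular functions of any order, the ratio $1-1/e$ is achievable [17]. Thus either restriction gives a constant ratio at every fixed order.

Feige et al. [11] obtain the ratio $1/(k+1)$ on level $k$ of their MPH hierarchy, given demand oracles. They show that monotone quadratic functions lie on level 2, and they conjectured that monotone functions of order $d$ lie on level $O(d^2)$. However, coefficients of mixed sign do not provide an efficient demand oracle.

For general monotone cubic functions, the published guarantees known to us are the trivial ratio $1/m$ and the ratio $\Omega(\sqrt{\log n}/n)$ of [13]. The published hardness results known to us exclude only particular constants.

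### 1.2. Our results

Write $\mathbb F=\mathbb F_2$. In the problem $\mathrm{Dec}(\varepsilon)$, we are given a word $y\in\mathbb F^N$ and a linear code in $\mathbb F^N$ of minimum distance at least $N/4$. We must distinguish the case where $y$ is within distance $\varepsilon N$ of the code (YES) from the case where its distance is at least $N/4$ (NO).

**Hypothesis (D).** *For every $\varepsilon>0$ there is $\delta>0$ such that no randomized algorithm solves $\mathrm{Dec}(\varepsilon)$ in time $O(2^{\delta N})$.*

This is a worst-case hypothesis. It follows from the usual assumption that decisional learning parity with noise [5], with any constant noise rate and linearly many samples, requires exponential time. Indeed, with high probability a random code of rate $1/10$ has distance above $N/4$, and a random word is farther than $N/4$ from it. All known algorithms for this problem take exponential time; see, e.g., [3].

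**Theorem 1.1.** *There is an absolute constant $C_0$ with the following property. Under Hypothesis* (D)*, for every fixed $m\ge2$, no randomized polynomial-time algorithm achieves the ratio $C_0/\log m$ for $m$ bidders with monotone cubic utility functions.*

**Theorem 1.2.** *For monotone cubic utility functions, an $\Omega(1/\log^2m)$-approximate allocation can be computed in polynomial time.*

**Table 1:** Monotone utility functions with coefficients of either sign

| order | achievable ratio | excluded under (D) |
|---|---|---|
| 2 | $1/2$ (Proposition 2.1) | |
| 3 | $\Omega(1/\log^2 m)$ | $C_0/\log m$ |

Hence, under (D), order $d$ admits a constant ratio if and only if $d\le2$.

The difficulty in Theorem 1.1 is monotonicity. Our reduction uses $L=\log_2m$ layers of items, and a hidden bundle gains $\Omega(L^3)$ from a cubic term of mixed sign. A correction must be added to make this term monotone. We prove that a correction worth only $O(L^2)$ per bidder suffices, because only the hidden bundle can act coherently on many layers. A logarithmic loss across scales of this kind appears in Bilu and Linial [4].

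Section 2 gives basic properties and treats the quadratic case. Theorems 1.1 and 1.2 are proved in Sections 3 and 4.

## 2. Properties of Utility Functions of Low Order

The *multilinear extension* of $f$ is $F(x)=\sum_Ta(T)\prod_{v\in T}x_v$. If $f$ is monotone, then $F$ is nondecreasing on $[0,1]^V$. Conversely, let $H$ be a polynomial of degree $d$ that is nondecreasing on $[0,1]^V$ and has $H(0)=0$. Then $X\mapsto H(1_X)$ is a monotone function of order $d$, obtained by replacing each power $x_v^j$ with $x_v$.

The rounding in [16] extends directly to all monotone quadratic functions.

**Proposition 2.1.** *Monotone quadratic utility functions admit a randomized polynomial-time $1/2$-approximation.*

*Proof.* Monotonicity gives $b(v):=a(v)+\sum_u\min\{a(uv),0\}\ge0$. On $\{0,1\}^V$,
$$F(x)=\sum_vb(v)x_v+\sum_{a(uv)>0}a(uv)\min\{x_u,x_v\}+\sum_{a(uv)<0}|a(uv)|\min\{1,x_u+x_v\}.$$
Maximizing the sum of these concave expressions over fractional allocations $(x^i)$ is a linear program.

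By [16, Lemmas 4.5 and 4.6], the rounding gives item $v$ to bidder $i$ with probability $x^i_v$, and both $u$ and $v$ with probability at least $\frac12\min\{x^i_u,x^i_v\}$. It therefore gives at least one of them with probability at least $\max\{x^i_u,x^i_v\}\ge\frac12(x^i_u+x^i_v)$. □

## 3. Hardness for Cubic Utility Functions

Since bidders with zero utility can be added, we may assume $m=2^L$ with $L\ge4$. We choose constants in the following order: a large integer $J=J(m)$, a small $\varepsilon=\varepsilon(m,J)\le1/100$, and a large integer $h$. The code length $N$ then tends to infinity.

### 3.1. Linear tests

We first encode an instance of $\mathrm{Dec}(\varepsilon)$ by tests on an unknown matrix $\Phi\in\mathbb F^{D\times k}$, where $k=h^3$ and $D=3N/h$. We pad with zero coordinates so that $k$ divides $N$.

**Lemma 3.1.** *For each pair $\xi,\xi'\in\mathbb F^k$ we can construct, in time $2^{O(D)}$, a distribution of equations $\langle E,\Phi\rangle=b$ in which the rows of $E$ lie in $\mathrm{span}(\xi,\xi')$. The probability $p_\Phi(\xi,\xi')$ that $\Phi$ violates the equation is at most $1/2$. For uniform $\xi,\xi'$ the following hold.*

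(i) *In the YES case there is $\Phi^*$ such that $p_{\Phi^*}$ depends only on $\xi$, vanishes at $\xi=0$, and has mean at most $\varepsilon$.*

(ii) *For every other $\Phi$, and for every $\Phi$ in the NO case, $p_\Phi$ has mean at least $1/120$.*

*Proof.* Split the $N$ coordinates into groups of size $h$, and assign the ordered bases of $\mathbb F^h$ to the groups cyclically. Coordinate $i$ thus has a group $g(i)$ and a vector $a_i$. Each nonzero vector is used for asymptotically the same number of coordinates. Identify a word with the matrix $S\in\mathbb F^{(N/h)\times h}$ for which its $i$-th coordinate is $(Sa_i)_{g(i)}$.

Write the parity checks of the code as $\mathrm{tr}(H_j^\top S)=0$ for $j\le N$. Choose further matrices $H_{N+1},\dots,H_{2N}$ so that the $H_j^\top$ have no common nonzero kernel vector.

The matrix $\Phi$ consists of a block $\Phi_1$ with $N/h$ rows and a block $\Phi_2$ with $2N/h$ rows. The latter stores matrices $P_1,\dots,P_{2N}\in\mathbb F^{h\times h}$. We index $j$ lexicographically by pairs in $[2N/k]\times[k]$, and store $P_j$ in the corresponding row block and column. The *encoding* of $S$ has $\Phi_1=(S\mid0)$ and $P_j=H_j^\top S$.

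Let $\bar\xi$ be the first $h$ coordinates of $\xi$. Draw $\eta\in\mathbb F^{2N/k}$ and $\zeta\in\mathbb F^h$ uniformly, and put $w=\eta\otimes\xi'$. Use the equation $0=0$ with probability $1/2$, and each of the following with probability $1/6$:

- (a) $\zeta^\top\sum_{j\le2N}w_j(P_j\bar\xi-H_j^\top\Phi_1\xi)=0$;
- (b) $\sum_{j\le N}w_j\,\mathrm{tr}P_j=0$;
- (c) $(\Phi_1\xi)_{g(i)}=y_i$, for a uniform $i$ with $a_i=\bar\xi$ (or $0=0$ if $\bar\xi=0$).

Each equation is linear in $\Phi\xi$ and $\Phi\xi'$, as required.

The forms in (a) and (b) vanish identically exactly when $\Phi$ encodes a codeword. Otherwise one of them is a nonzero multilinear form in at most four independent uniform vectors, so it is nonzero with probability at least $1/16$.

For large $N$, test (c) selects each coordinate with probability between $1/(4N)$ and $2/N$. Every codeword other than the close one in the YES case has distance at least $N/5$ from $y$. Both claims follow. □

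### 3.2. Views and items

An *atom* is a pair $(U,S)$, where $U\subseteq\mathbb F^k$ is a subspace and $S\in\mathbb F^{D\times k}$ has its rows in $U$. Atoms are added componentwise.

A *view* $\alpha$ consists of $J$ independent uniform pairs $(\eta_i,\xi_i)\in\mathbb F^D\times\mathbb F^k$. It gives atoms $R_i=(\mathrm{span}\,\xi_i,\ \eta_i\xi_i^\top)$. A *label* is a vector $\sigma\in\mathbb F^J$. Each matrix $\Phi$ induces the label $\sigma^\Phi=(\eta_i^\top\Phi\xi_i)_i$.

In the YES case, we call $\sigma^{\Phi^*}$ and $\sigma^{\Phi^*}+\mathbf 1$ *honest*. All other labels, and all labels in the NO case, are *spurious*.

Fix a layer $t\in\{1,\dots,L\}$. A uniform *coloring* $c\in(\mathbb F^t)^J$ gives the tuple of atoms
$$A(c)=\Big(\sum_{i:\,c_i=\lambda}R_i\Big)_{\lambda\in\mathbb F^t\setminus\{0\}}.$$
Such sums of low-rank matrices are modeled on the Grassmannian complexes of Golowich [12]. We write
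$$c\sigma=\sum_i\sigma_ic_i,\qquad \mu\cdot c=(\mu\cdot c_i)_i\in\mathbb F^J,\qquad \chi_\sigma(u)=(-1)^{\sigma\cdot u}.$$
For $A=((U_\lambda,S_\lambda))_\lambda$, put $\Phi(A)=\sum_\lambda\langle S_\lambda,\Phi\rangle\lambda$. Then $\Phi(A(c))=c\sigma^\Phi$.

We *perturb* $A$ as follows. For each $\lambda$ and each pair $(\xi,\xi')\in U_\lambda^2$, draw $J$ independent equations from Lemma 3.1. Add all their matrices to $S_\lambda$, and let $b_\lambda$ be the sum of their right-hand sides. This gives a tuple $\tilde A$ and a vector $b=\sum_\lambda b_\lambda\lambda$.

The *items of layer $t$* are the pairs $(A,v)$, where $A$ is a possible tuple and $v\in\mathbb F^t$. Let $x$ assign a number in $[0,1]$ to every item of every layer. Averaging over the perturbation of $A(c)$, define $x^\alpha_t(c,v)=\mathbb E\,x(\tilde A,v+b)$, and put
$$\delta_t=\mathbb E_{c,v}\,x_t^\alpha(c,v),\qquad \bar x_t=\mathbb E_\alpha\delta_t,$$
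$$z_\sigma=\sum_{t}\big(\mathbb E_c\,x^\alpha_t(c,c\sigma)-\delta_t\big),\qquad e=\sum_t(\delta_t-\bar x_t).$$
These quantities are linear in $x$, and $\delta_t,z_\sigma,e$ depend on $\alpha$. Note that $|z_\sigma|,|e|\le L$.

Fourier expansion in $v$ gives
$$z_\sigma=\sum_t\sum_{\mu\in\mathbb F^t\setminus\{0\}}\mathbb E_c\big[Y_{t,\mu}(A(c))\,\chi_\sigma(\mu\cdot c)\big],\tag{3.1}$$
where $Y_{t,\mu}(A)=\mathbb E[x(\tilde A,v+b)(-1)^{\mu\cdot v}]\in[-1,1]$, with $v$ uniform. Since $\mu\cdot c$ is uniform, Fourier inversion and Parseval's identity yield
$$\Big|\sum_\sigma z_\sigma\chi_\sigma(u)\Big|\le2m\quad(u\in\mathbb F^J),\qquad \sum_\sigma z_\sigma^2\le4m^2.\tag{3.2}$$

### 3.3. Spurious labels

From now on, $o(1)$ refers to $J\to\infty$ with $m$ fixed. It is uniform in $D$, $k$, $x$ and the decoding instance.

**Lemma 3.2.** *For each $t$ there is $\beta>0$ such that, for large $J$ and every function $W$ with values in $[-1,1]$,*
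$$\mathrm{Var}_\alpha\ \mathbb E_c\,W(A(c),c)\le2^{-\beta J}.$$

*Proof.* The variance is the average, over independent $c,c'$, of the covariance of $W_c=W(A(c),c)$ and $W_{c'}$. Fix $c,c'$. Let $Z=\{i:c'_i=0\}$, and let $r$ be the least size of the intersection of $Z$ with a nonzero color class of $c$. The function $W_{c'}$ does not depend on the pairs indexed by $Z$.

Collect the vectors $\eta_i,\xi_i$ of one nonzero class of $c$ as the columns of matrices $\mathsf H,\Xi$. Its atom is $(\mathrm{col}\,\Xi,\mathsf H\Xi^\top)$. This is invariant under $(\mathsf H,\Xi)\mapsto(\mathsf HP,\Xi P^{-\top})$ for invertible $P$. Hence the Fourier coefficients of $W_c$ are constant on the orbits of these maps, applied independently to the classes.

A nontrivial frequency of $W_c$ has a nonzero row in some class. Along its orbit, that row is a uniform nonzero vector. So at most a $2^{-r}$ fraction of the orbit vanishes on $Z$. By Parseval and Cauchy–Schwarz, the covariance is at most $2^{-r/2}$. Finally,
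$$\mathbb E\,2^{-r/2}\le2^t\big(1-4^{-t}(1-2^{-1/2})\big)^J.\qquad\square$$

In particular, $\mathbb E_\alpha e^2=o(1)$.

The next lemma follows the approach of direct product testing [9, 14]. We use the linearity test of [6]: a map between finite $\mathbb F$-vector spaces that is additive on a $1-\theta$ fraction of pairs agrees with a linear map on a $1-O(\theta)$ fraction of points.

**Lemma 3.3.** *Fix $t$, $\mu\ne0$ and $\gamma,\kappa>0$. There is $\gamma'>0$ such that the following holds for large $J$ and every $Y$ with values in $[-1,1]$. Let $\mathcal G$ be a set of views of probability at least $\gamma$. Suppose that each $\alpha\in\mathcal G$ is given a label $\sigma$ with*
$$\big|\mathbb E_c[Y(A(c))\chi_\sigma(\mu\cdot c)]\big|\ge\gamma.$$
*Then there is a fixed matrix $\Phi$ such that, with probability at least $\gamma'$, we have $\alpha\in\mathcal G$ and $\sigma$ is within distance $\kappa J$ of $\sigma^\Phi$ or $\sigma^\Phi+\mathbf1$.*

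*Proof.* Permute the indices at random and condition on $\mathcal G$. The triples $(\eta_i,\xi_i,\sigma_i)$ are then exchangeable. We use the following fact.

> (S) For disjoint index sets $B,B'$ of bounded size, the pairs indexed by $B$ are, up to total variation $o(1)$, uniform and independent of the triples indexed by $B'$.

To prove (S), take a bounded test function whose mean over uniform pairs in $B$ is zero. By exchangeability, replace it with its average over $\Omega(J)$ disjoint copies of $B$. For each fixed value of $\sigma_{B'}$, this average has unconditional second moment $O(1/J)$. There are boundedly many such values and $\Pr[\mathcal G]\ge\gamma$, so (S) follows.

*Step 1: a short list.* Fix a large constant $\ell$ and a color $\lambda$ with $\mu\cdot\lambda=1$. For $j\le\ell$, put
$$M_j=R_{2j-1}+R_{2j},\qquad \tau_j=\sigma_{2j-1}+\sigma_{2j}.$$
For $u\in\mathbb F^\ell$, let $c^u$ give the color $u_j\lambda$ to the indices $2j-1$ and $2j$. Let $c'$ color the remaining indices uniformly, and define
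$$\varphi(\tau')=\mathbb E_u\big[Y(A(c^u,c'))\chi_{\tau'}(u)\big]\qquad(\tau'\in\mathbb F^\ell).$$
Then $\sum_{\tau'}\varphi(\tau')^2\le1$.

By Fourier expansion, conditioning a $[-1,1]$-valued function of $c$ on $2\ell$ random coordinates gives a conditional mean whose expected variance is at most $2\ell/J$. Apply this to $Y(A(c))\chi_\sigma(\mu\cdot c)$. The first $2\ell$ colors have boundedly many settings, so with probability $1-o(1)$ every setting changes the mean by $o(1)$. Cauchy–Schwarz then gives
$$\mathbb E_{c'}\varphi(\tau)^2\ge\gamma^2-o(1).$$

Now apply Lemma 3.2 to the last $J-2\ell$ indices. With probability $1-o(1)$, all the numbers $\mathbb E_{c'}\varphi(\tau')^2$ are within $o(1)$ of numbers that depend only on $M=(M_j)_j$ and sum to at most 1. Hence, with probability $1-o(1)$, the vector $\tau$ lies in a list of size at most $2/\gamma^2$ determined by $M$.

*Step 2: predicting the label.* By the chain rule for entropy and exchangeability,
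$$\mathrm H(\tau_1\mid M,\tau_2,\dots,\tau_\ell)\le\theta:=\frac{1+\log_2(2/\gamma^2)}{\ell}.$$
Let $\mathcal C$ consist of the triples with indices $3,\dots,2\ell+1$. There is therefore a function $G_{\mathcal C}$, not using the last triple, with $\tau_1=G_{\mathcal C}(R_1+R_2)$ except with probability $\theta$.

Put $g_{\mathcal C}(R)=G_{\mathcal C}(R+R_{2\ell+1})+\sigma_{2\ell+1}$, and regard it as a function $g(\eta,\xi)$. Write $\approx$ for equality with probability $1-O(\theta)$. Exchangeability gives
$$\sigma_i\approx g_{\mathcal C}(R_i)\quad(i\text{ outside }\mathcal C),\qquad G_{\mathcal C}(R_1+R_2)\approx g_{\mathcal C}(R_1)+g_{\mathcal C}(R_2).$$
By (S), the second relation also holds for fresh uniform pairs.

*Step 3: bilinearity.* Replacing the two pairs with $(\eta_1+\eta_2,\xi_1)$ and $(\eta_2,\xi_1+\xi_2)$ preserves both their distribution and $R_1+R_2$. Thus
$$g(\eta_1+\eta_2,\xi_1)+g(\eta_1,\xi_1)\approx g(\eta_2,\xi_1+\xi_2)+g(\eta_2,\xi_2).$$
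Given $\mathcal C,\eta_2,\xi_1$, the two sides are independent. So both are $\approx g'(\eta_2,\xi_1)$ for some function $g'$. By telescoping, $g'$ is additive in each argument with probability $1-O(\theta)$.

The linearity test in $\eta$ gives $g'(\eta,\xi)\approx\eta^\top\phi(\xi)$. A uniform $\eta$ detects a nonzero vector with probability $1/2$, so $\phi$ is additive with probability $1-O(\theta)$. A second application of the test gives $g'\approx\eta^\top\Phi_{\mathcal C}\xi$.

Now $g+\eta^\top\Phi_{\mathcal C}\xi$ is unchanged, with probability $1-O(\theta)$, when either argument is resampled. It is therefore $\approx$ a constant $\epsilon_{\mathcal C}$. By (S),
$$\sigma_i\approx\eta_i^\top\Phi_{\mathcal C}\xi_i+\epsilon_{\mathcal C}\qquad(i\text{ outside }\mathcal C).\tag{3.3}$$
For large $\ell$, Markov's inequality shows that $\sigma$ is within distance $\kappa J$ of $\sigma^{\Phi_{\mathcal C}}+\epsilon_{\mathcal C}\mathbf1$ with probability at least $3/4$.

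*Step 4: a fixed matrix.* Let $\mathcal C'$ be a copy of $\mathcal C$ on disjoint indices. Distinct functions of the form $\eta^\top\Phi\xi+\epsilon$ differ with probability at least $1/4$. So (3.3) and (S) give $\Phi_{\mathcal C}=\Phi_{\mathcal C'}$ with probability at least $3/4$, for large $\ell$.

Remove the conditioning on $\mathcal G$. With probability at least $\gamma/2$, the event $\mathcal G$ and the last two events all hold.

The matrix $\Phi_{\mathcal C}$ belongs to a list of size at most $4^\ell$ determined by the pairs in $\mathcal C$. The lists for $\mathcal C$ and $\mathcal C'$ are independent and identically distributed. Call a matrix *frequent* if it appears in the list with probability at least $\rho=\gamma4^{-\ell-1}$. The two lists share an infrequent matrix with probability at most $4^\ell\rho=\gamma/4$. There are at most $4^\ell/\rho$ frequent matrices, so one of them has the required property. □

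**Lemma 3.4.** *Let $\omega=\max\{|z_\sigma|:\sigma\text{ spurious}\}$. Then $\mathbb E_\alpha\omega=o(1)$.*

*Proof.* It suffices to treat one term of (3.1), with $Y=Y_{t,\mu}$. Fix $\gamma>0$, and suppose that with probability at least $\gamma$ this term has absolute value at least $\gamma$ at some spurious label.

Choose $\kappa$ so that the set $T$ of vectors within distance $\kappa J$ of $0$ or $\mathbf1$ has size at most $2^{\beta J/2}$. Lemma 3.3 gives a matrix $\Phi$ such that, with probability at least $\gamma'$, the spurious label is $\sigma^\Phi+\tau$ for some $\tau\in T$.

Put $W(A)=Y(A)(-1)^{\mu\cdot\Phi(A)}$ and $w(c)=\mathbb E_\alpha W(A(c))$. At the label $\sigma^\Phi+\tau$, the term equals $\mathbb E_c[W(A(c))\chi_\tau(\mu\cdot c)]$. By Lemma 3.2, Chebyshev's inequality and a union bound, with probability $1-o(1)$ it is within $o(1)$ of
$$w_\tau=\mathbb E_c[w(c)\chi_\tau(\mu\cdot c)]$$
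for all $\tau\in T$. We obtain a contradiction by showing $w_\tau=o(1)$ for the relevant $\tau$.

If $\Phi=\Phi^*$, then $\tau\notin\{0,\mathbf1\}$. The function $w$ is invariant under permutations of the indices, and $\tau$ has at least $J$ distinct permutations. Parseval's identity gives $|w_\tau|\le J^{-1/2}$.

Otherwise, condition on $c$ and all $\xi_i$. The matrices $S_\lambda$ are independent, and each is uniform among the matrices with rows in $U_\lambda$. Hence $\tilde A$ is independent of the equations used to perturb $A$. Moreover, $W(A)$ is the average of a bounded function of $\tilde A$ times $(-1)^{\mu\cdot(\Phi(\tilde A)+\Phi(A)+b)}$. Therefore
$$|w_\tau|\le\mathbb E\prod_{\lambda:\,\mu\cdot\lambda=1}\ \prod_{(\xi,\xi')\in U_\lambda^2}\big(1-2p_\Phi(\xi,\xi')\big)^J.$$
By Lemma 3.1 (ii), a uniform pair has $p_\Phi\ge1/240$ with probability at least $1/240$. A given color class contains such a pair $(\xi_i,\xi_{i'})$ with probability $1-o(1)$. Thus the right-hand side is $o(1)$. □

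### 3.4. An inequality across layers

The next lemma is the source of the logarithmic gap. Cauchy–Schwarz alone would give only $q\le LP$. The use of fourth moments is inspired by the analysis of Grassmann graphs in [10].

**Lemma 3.5.** *Fix a view, and put $q=\sum_{\sigma\text{ spurious}}z_\sigma^2$ and $P=\sum_t2^t\delta_t$. Then*
$$q\le C_1P(1+L\omega^2)$$
*for an absolute constant $C_1$.*

*Proof.* Assume $q>0$. Let $Z=\sum_{\sigma\text{ spurious}}z_\sigma\chi_\sigma$, so that $\mathbb EZ^2=q$. For a function $G$ on $\mathbb F^J$, define
$$(T_tG)(c,v)=\sum_{\mu\in\mathbb F^t\setminus\{0\}}G(\mu\cdot c)(-1)^{\mu\cdot v}.$$
By (3.1),
$$q=\sum_t\mathbb E_{c,v}[x_t^\alpha\,T_tZ].\tag{3.4}$$

Averaging over $v$ gives $\mathbb E(T_tG)^2\le2^t\,\mathbb EG^2$. In the fourth moment, only quadruples of nonzero $\mu$'s with sum zero remain. Such a quadruple is constant, or consists of two distinct pairs, or has its first three members linearly independent. Hence
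$$\mathbb E(T_tG)^4\le2^t\,\mathbb EG^4+3\cdot4^t(\mathbb EG^2)^2+8^t\|\hat G\|_\infty^2\,\mathbb EG^2.\tag{3.5}$$

The layers with $2^t\le q/256$ contribute at most $\sum\sqrt{2^tq}\le q/4$ to (3.4). Below, $t$ ranges over the remaining layers, for which $\sum_tq2^{-t}\le512$.

Put $Z_t=Z\cdot1[|Z|\le2^{t+3}]$. Then
$$\sum_t\mathbb E|T_t(Z-Z_t)|\le\mathbb E\Big[|Z|\sum_{t:\,2^{t+3}<|Z|}2^t\Big]\le q/4,$$
$$\|\hat Z_t\|_\infty\le\omega+\mathbb E|Z-Z_t|\le\omega+q2^{-t}.$$
A geometric sum also gives $\sum_t4^{-t}Z_t^4=O(Z^2)$ pointwise. With (3.5), these bounds imply
$$\sum_t8^{-t}\,\mathbb E(T_tZ_t)^4=O\big(q(1+L\omega^2)\big).$$

Since $0\le x_t^\alpha\le1$, two applications of Hölder's inequality give
$$\frac q2\le\sum_t(2^t\delta_t)^{3/4}\big(8^{-t}\mathbb E(T_tZ_t)^4\big)^{1/4}=O\Big(P^{3/4}\big(q(1+L\omega^2)\big)^{1/4}\Big).$$
Thus $q=O\big(P(1+L\omega^2)^{1/3}\big)$. □

Put $\pi(x)=\sum_t2^t\bar x_t$ and $s(x)=\sum_t\bar x_t$. There are at most two honest labels, and $P\le2m$. Lemmas 3.4 and 3.5 therefore give
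$$\mathbb E_\alpha\sum_\sigma z_\sigma^2\le C_1\pi(x)+2L^2+o(1).\tag{3.6}$$

### 3.5. The utility functions

Define the cubic polynomial
$$H(x)=\mathbb E_\alpha\Big[\sum_\sigma(z_\sigma^3+3ez_\sigma^2)+12m^4e^3\Big]+s(x)\big(3C_1\pi(x)+8L^2\big).$$
It satisfies $H(0)=0$. The terms containing $e$ have negligible value, but they spread the negative part of the gradient over all items.

**Lemma 3.6.** *For large $J$, the polynomial $H$ is nondecreasing on the unit cube, in both the YES and the NO case.*

*Proof.* Let $\partial$ denote the derivative with respect to an item $(A,v)$ of layer $t$. Put
$$a_\alpha=2^{-t}\Pr[\tilde A=A\mid\alpha],\qquad a=\mathbb E_\alpha a_\alpha,\qquad r_\sigma=\Pr[\tilde A=A,\ c\sigma+b=v\mid\alpha].$$
Then $\partial s=a$, $\partial e=a_\alpha-a$ and $\partial z_\sigma=r_\sigma-a_\alpha$. Consequently,
$$\partial\sum_\sigma(z_\sigma^3+3ez_\sigma^2)=3\sum_\sigma r_\sigma z_\sigma^2-3a\sum_\sigma z_\sigma^2+6e\sum_\sigma z_\sigma(r_\sigma-a_\alpha).$$

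The first sum is nonnegative. For the last one, note that
$$r_\sigma-a_\alpha=2^{-t}\,\mathbb E\Big[1[\tilde A=A]\sum_{\mu\ne0}(-1)^{\mu\cdot(b+v)}\chi_\sigma(\mu\cdot c)\ \Big|\ \alpha\Big].$$
So (3.2) gives $|\sum_\sigma z_\sigma(r_\sigma-a_\alpha)|\le2m^2a_\alpha$.

The derivative of the bracket in $H$ is thus at least
$$-3a\sum_\sigma z_\sigma^2-36m^4ae^2+a_\alpha\big(36m^4e^2-12m^2|e|\big).$$
The last parenthesis is at least $-1$. By (3.6) and $\mathbb E_\alpha e^2=o(1)$, the average over $\alpha$ is at least
$$-a\big(3C_1\pi(x)+6L^2+1+o(1)\big).$$
The remaining term of $H$ has derivative at least $a(3C_1\pi(x)+8L^2)$. □

*Proof of Theorem 1.1.* Index the bidders by $i\in\mathbb F^L$, and take $2^{L-t}$ copies of layer $t$. Bidder $i$ values only the copy indexed by the last $L-t$ bits of $i$. In that copy, the bidder reads the item $(A,v)$ as $(A,v+i_{\le t})$, where $i_{\le t}$ denotes the first $t$ bits.

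A bundle thus gives a 0–1 vector $x^i$, and its utility is $H(x^i)$. By Lemma 3.6, these are monotone cubic utility functions.

*NO case.* All labels are spurious. By (3.2), Lemma 3.4 and $\mathbb E_\alpha e^2=o(1)$, the first term of $H$ is $o(1)$. Every allocation satisfies $\sum_i\bar x^i_t\le m2^{-t}$. Hence
$$\sum_i\pi(x^i)\le mL,\qquad\sum_is(x^i)\le m,\qquad s(x^i)\le L.$$
The total utility is at most $(3C_1+9)mL^2$.

*YES case.* In each copy, give bidder $i$ the items that it reads as $(A,\Phi^*(A))$. This is a partition. For each bidder, $\delta_t=2^{-t}$, $e=0$, and $z_\sigma\ge-1$ for all $\sigma$.

Every vector of $U_\lambda$ is a sum of some of the $\xi_i$, and each nonempty sum is uniform. By Lemma 3.1 (i), a perturbation contains an equation violated by $\Phi^*$ with probability at most $mJ4^J\varepsilon$. Choose $\varepsilon$ so that this is at most $1/L$.

If no equation is violated, then $c\sigma^{\Phi^*}+b=\Phi^*(\tilde A)$. Hence $\mathbb E_\alpha z_{\sigma^{\Phi^*}}\ge L-2$. The spurious labels contribute $o(1)$ to $H$, and $s(x^i)\ge1/2$. Jensen's inequality, applied to the positive part of $z_{\sigma^{\Phi^*}}$, gives
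$$H(x^i)\ge(L-2)^3-2-o(1)+4L^2\ge L^3/8.$$
The total utility is at least $mL^3/8$. For a suitable $C_0$, a $C_0/\log m$-approximation therefore distinguishes the two cases.

*Running time.* There are $2^{O(J(D+k+L))}$ views, colorings and items. The law of a perturbation is computed by repeated convolution. So all coefficients can be computed exactly in time $2^{O(JN/h)}$, with an absolute constant in the exponent.

The constants $J$ and $\varepsilon$, and hence the $\delta$ of Hypothesis (D), do not depend on $h$. For sufficiently large $h$, a polynomial-time approximation algorithm would solve $\mathrm{Dec}(\varepsilon)$ in time $O(2^{\delta N})$. This contradicts (D). □

## 4. Approximability for Cubic Utility Functions

In this section $f$ is monotone and cubic, and $C$ denotes absolute constants. For a vector $p$, we write $p(X)=\sum_{v\in X}p_v$.

### 4.1. Linear upper bounds

The first lemma adapts the Gaussian truncation proof of Grothendieck's inequality (cf. [2]).

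**Lemma 4.1.** *Let $Q_u$ $(u\in W)$ be symmetric matrices. Suppose that $y^\top Q_uy\ge-c_u$ and $\sum_uy^\top Q_uy\le c$ for all $y\in[-1,1]^W$. Then the semidefinite program*
$$\text{Minimize }\nu(W)\quad\text{subject to}\quad Z_u\succeq\pm Q_u\ \ (u\in W),\qquad\sum_uZ_u\preceq\mathrm{Diag}(\nu)$$
*has value $K\le8c+40\sum_uc_u$.*

*Proof.* The program is strictly feasible. By duality, $K=\sum_u\langle Q_u,X_u^+-X_u^-\rangle$ for some $X_u^\pm\succeq0$, where all the sums $X_u^++X_u^-$ equal one matrix $X$ with unit diagonal.

Take a centered Gaussian vector $g$ with covariance $X$. For each $u$, split it as $g_u^++g_u^-$, with independent Gaussian summands of covariances $X_u^\pm$. Let $E_u^\pm$ be conditional expectation given $g_u^\pm$, and define
$$B(a,b)=\sum_u\mathbb E\big[a^\top Q_u(E_u^+-E_u^-)b\big].$$
This form is symmetric, and $B(g,g)=K$.

Since $E_u^+-E_u^-$ is a self-adjoint contraction, we have $\pm Q_u\otimes(E_u^+-E_u^-)\preceq Z_u\otimes I$. Hence $|B(a,b)|\le K\|a\|\|b\|$, where $\|a\|=\max_v\|a_v\|_{L^2}$.

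Let $y$ be $g$ with each coordinate clipped to $[-2,2]$. From $|g_v|-2\le g_v^2/8$ we get $\|g-y\|\le1/4$. Thus
$$K-B(y,y)=B(g-y,g+y)\le K/2.$$
Writing $Q_u[a]=a^\top Q_ua$, orthogonality gives
$$B(y,y)=\sum_u\mathbb E\big(Q_u[y]-Q_u[y-E_u^+y]-Q_u[E_u^-y]\big)\le4c+20\sum_uc_u.\qquad\square$$

For $W\subseteq V$ and $X\subseteq V\setminus W$, define
$$f^W(X)=2\int_{1/4}^{3/4}\big(F(\tau1_W+1_X)-F(\tau1_W)\big)\,d\tau.$$
This function is again monotone and cubic, and $f^W(X)\le f(W\cup X)$.

**Lemma 4.2.** *We can compute in polynomial time a vector $p\ge0$ on $W$ such that $p(W)\le Cf(W)$ and*
$$f(O)\le p(O\cap W)+Cf^W(O\setminus W)\qquad(O\subseteq V).$$

*Proof.* Consider polynomials $\psi(\tau,z,s)$ of degree at most 3 with $\psi(\tau,0,0)=0$ and with $\psi_z,\psi_s\ge0$ on $[\frac14,\frac34]\times[-\frac14,\frac14]\times[0,1]$. We claim that they satisfy
$$\psi(0,1,1)\le C\Big(\int_{1/4}^{3/4}\big(\psi_z(\tau,0,0)+\psi(\tau,0,1)\big)d\tau+\max\{\psi_{zzz},0\}\Big).\tag{4.1}$$

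These polynomials form a closed finite-dimensional cone. On it, the right-hand side is continuous, nonnegative and positively homogeneous. By compactness, it suffices to show that it vanishes only at $\psi=0$.

If it vanishes, then $\psi(\tau,0,s)=0$ and $\psi_z(\tau,0,0)=0$ identically. The nonnegative function $\psi_s$ vanishes on $z=0$, so $\psi_{sz}=0$ there. Thus $\psi_z$ vanishes on $z=0$, and by nonnegativity so does $\psi_{zz}$. Hence $\psi$ is a multiple of $z^3$. Since $\psi_z\ge0$ and $\psi_{zzz}\le0$, it is zero. This proves (4.1).

Put $R=O\cap W$, and apply (4.1) to
$$\psi=F(\tau1_W+z1_R+s1_{O\setminus W})-F(\tau1_W).$$
The left-hand side is $f(O)$. The integral equals $p'(R)+\frac12f^W(O\setminus W)$, where $p'_u=\int_{1/4}^{3/4}\partial_uF(\tau1_W)\,d\tau$. Note that $p'\ge0$ and $p'(W)\le f(W)$.

It remains to bound $\psi_{zzz}$. For $y\in[-1,1]^W$, put $g_u(y)=\partial_uF(\frac121_W+y/4)\ge0$. Write its even part as $c_u+y^\top Q_uy$, which is also nonnegative.

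The sum $\sum_{u\in W}g_u(y)$ is the derivative at 0 of a univariate cubic with values in $[0,f(W)]$ on $[-\frac14,\frac14]$. It is therefore at most $Cf(W)$. By Lemma 4.1, solving the semidefinite program approximately gives a feasible $\nu$ with $\nu(W)\le Cf(W)$. Then
$$\psi_{zzz}=32\sum_{u\in R}1_R^\top Q_u1_R\le32\,\nu(R).$$
Take $p=C(p'+32\nu)$. □

Let $\hat f(x)=\int_0^1f(\{v:x_v\ge\theta\})\,d\theta$ be the Lovász extension.

**Lemma 4.3.** *Given $x\in[\frac1{2m},1]^V$, we can compute in polynomial time a vector $p\ge0$ with $f(O)\le p(O)$ for all $O$ and $\langle p,x\rangle\le\Lambda\hat f(x)$, where $\Lambda=O(\log^2m)$.*

*Proof.* Put $V_t=\{v:2^{-t}<x_v\le2^{1-t}\}$ and $V_{\le t}=V_1\cup\dots\cup V_t$. There are $O(\log m)$ layers, and
$$\hat f(x)\ge\sum_t2^{-t-1}f(V_{\le t}).$$

For a set $I$ of layers, let $O_I$ be the part of $O$ in these layers. The function $I\mapsto f(O_I)$ is monotone and of order 3. By Möbius inversion, its coefficient at $I$ is at most $4f(O_I)$. Thus $f(O)\le4\sum_{|I|\le3}f(O_I)$.

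For each such $I$, apply Lemma 4.2 to its layers in increasing order, passing from the current function $f'$ to $(f')^W$ each time. This gives $p^I$, supported on these layers, with $f(O_I)\le p^I(O)$ and $p^I(V_t)\le Cf(V_{\le t})$. Each layer belongs to $O(\log^2m)$ sets $I$, so $p=4\sum_Ip^I$ has both properties. □

### 4.2. Approximation algorithm by rounding

*Proof of Theorem 1.2.* Normalize $\max_if_i(V)=1$, so that the optimal value satisfies $\mathrm{OPT}\ge1$. Let $\mathcal P$ be the set of fractional allocations with all entries at least $1/(2m)$. Let $x^*\in\mathcal P$ be the average of an optimal allocation and the uniform fractional allocation.

At $x\in\mathcal P$, Lemma 4.3 gives $p=(p^i)_i$ with
$$\langle p,x^*\rangle\ge\mathrm{OPT}/2,\qquad\langle p,x\rangle\le\Lambda\sum_i\hat f_i(x^i),\qquad\|p\|^2\le\Gamma:=nm(2m\Lambda)^2.$$
Replace $x$ with the projection of $x+p/(4\Gamma)$ onto $\mathcal P$, and repeat. Whenever $\langle p,x\rangle<\mathrm{OPT}/4$, the squared distance to $x^*$ decreases by at least $1/(16\Gamma)$. This margin allows the iterates to be rounded to polynomially many bits.

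The initial squared distance is at most $2n$. So the best of the first $O(n\Gamma)$ iterates satisfies
$$\sum_i\hat f_i(x^i)\ge\frac{\mathrm{OPT}}{4\Lambda}.$$

We now round this point. Let $C_2\ge1$ be the constant of Lemma 4.2, and put $\rho=1/(2C_2)$. Independently, each bidder is active with probability $\rho$. An active bidder $i$ draws $\theta_i\in[0,1]$ uniformly and claims $S_i=\{v:x^i_v\ge\theta_i\}$. Items claimed exactly once go to their claimant, and the others are assigned arbitrarily.

Fix $S_i$. The loss $R\mapsto f_i(S_i)-f_i(S_i\setminus R)$ is monotone and cubic on $S_i$. By Lemma 4.2 with $W=S_i$, it is bounded by a nonnegative linear function of total weight at most $C_2f_i(S_i)$. Each item is claimed by another bidder with probability at most $\rho$, so the expected loss is at most $f_i(S_i)/2$.

The expected total utility of the uncontested items is therefore at least
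$$\frac\rho2\sum_i\hat f_i(x^i)=\Omega(\mathrm{OPT}/\log^2m).$$
Each bidder has at most $n+1$ possible claims, and this expectation can be computed monomial by monomial. The method of conditional expectations makes the algorithm deterministic. □

Two questions remain open. One is to close the gap between $\log m$ and $\log^2m$. The other is whether Hypothesis (D) can be replaced with $\mathrm P\ne\mathrm{NP}$ or the exponential time hypothesis.
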